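# Identifiability of the Latency Probability from Randomly Delayed Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter for one step randomly delayed measurements needs the latency probability $\alpha\in(0,1)$, which is usually fitted with a plant model that may be wrong. This paper asks when the received data determine $\alpha$ at all. For a nonconstant, stationary and rapidly mixing measurement sequence with known law, we prove that $\alpha$ is identifiable unless the sequence belongs to an explicit class, whose multipoint probabilities are Pfaffians of its pair probabilities. In that class, $\alpha$ and $1-\alpha$ give the same output law, and no other two values do. The classification extends to any finite cascade of independent delay and dropout links, which are shown to commute. If the measurements almost surely never repeat a value, their law need not be known and only i.i.d. sequences are exceptional. For one link and a stable linear Gaussian plant with colored output and nondegenerate measurement noise, a closed form estimator converges at the square root rate without using any system matrix. Finally, we determine all exceptional threshold quantizations of scalar stationary Gaussian sequences with decaying correlation.

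## 1 Introduction

In the one step delay model of Ray, Liou and Shen [2], the estimator receives the previous measurement with probability $\alpha$ and the current one otherwise. Packets carry no time stamps, so an unknown $\alpha$ has to be inferred from their contents. Likelihood based algorithms for this purpose are given in [3], [4] and [5]. Tiwari and Bhaumik [1] combine such an algorithm with a risk sensitive filter for a plant whose dynamics contain an unknown error. Their likelihood is computed from the nominal dynamics. We know of no result that characterizes when $\alpha$ is identifiable, even for a correct model.

The setting of [1] therefore raises a basic question: can the data separate the latency from an error in the plant model? There is an obstacle even when the model is exact. For a stationary plant, the joint law of any two received measurements depends on $\alpha$ only through $\alpha(1-\alpha)$. The filter, however, must know whether a packet is usually fresh or usually late.

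A similar obstacle occurs in blind identification of linear systems. The spectrum gives the magnitude of a transfer function, and a non-Gaussian i.i.d. input is needed to reveal its phase [6], [7]. We show that random delays obey a theorem of the same form, with Pfaffian sequences in place of Gaussian ones.

Our tools come from the theory of coalescing random walks, since a delay link is one step of a voter model. The determinant mechanism of Section 2 goes back to Karlin and McGregor [8]; see [9] and [10] for coalescing versions. Such dynamics are known to produce Pfaffian correlations [11]–[13], and the entrance laws of the Brownian versions are studied in [14]. We prove a converse statement: a single equality of output laws forces a rapidly mixing input to be Pfaffian at every order. The convergence of free fermion systems to quasi-free states [15] is a related phenomenon. Matsumoto and Shirai [16] found a Gaussian process with Pfaffian sign moments, and we use their formula.

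The contributions, for nonconstant stationary and rapidly mixing measurements, are as follows.

(i) We determine exactly which cascades of delay and dropout links give the same output law for a given input law (Theorem 5).

(ii) When measurements never repeat, the data determine both the input law and the links up to order, unless the input is i.i.d. (Theorem 6). For one link, we give an estimator that needs no plant model whenever some pair statistic varies with the lag (Theorem 10).

(iii) For a known stable linear Gaussian plant with colored scalar output, no threshold quantizer destroys identifiability (Corollary 8). With uniform noise, a one bit quantizer can destroy it (Section 6.3).

Section 2 sets up the framework and Section 3 proves the classification. Section 4 treats uncertain plants and quantized sensors. Estimators are given in Section 5 and examples in Section 6, followed by a conclusion.

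## 2 Randomly delayed measurements of a stationary source

Consider the system

$$x_k=f(x_{k-1})+\Delta f(x_{k-1})+w_{k-1},\qquad z_k=q\big(h(x_k)+v_k\big),$$

where $\Delta f$ is the modeling error and $q$ is the identity or a quantizer. Only the law of $z=(z_k)_{k\in\mathbb Z}$ matters below, and we call $z$ the *source*. Throughout, it is a stationary sequence in $\Re^{n_z}$ whose marginal law $\nu$ is not a point mass. Its strong mixing coefficients are

$$a(g)=\sup\big\{|P(E\cap F)-P(E)P(F)|:\ E\in\sigma(z_k,k\le0),\ F\in\sigma(z_k,k\ge g)\big\}.$$

Each result states which of the following assumptions it uses.

**(A1)** *Rapid mixing:* $\sum_{g\ge1}g^pa(g)<\infty$ for every $p$.

**(A2)** *No ties:* $P(z_0=z_d)=0$ for every $d\ge1$.

Assumption (A1) holds for stable linear Gaussian plants and, more generally, when the state is a geometrically ergodic Markov chain and the measurement noise is i.i.d. and independent of it [17]. Quantization preserves (A1). Assumption (A2) holds for any $f+\Delta f$ when $q$ is the identity and $v_k$ has a density and is independent of $x_k$ and of the earlier measurements.

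### 2.1 Approach

A *delay link* with latency probability $\alpha\in(0,1)$ produces

$$y_k=(1-\beta_k)z_k+\beta_kz_{k-1},\tag{1}$$

where the $\beta_k$ are i.i.d. Bernoulli variables with mean $\alpha$. A *dropout link* with parameter $\gamma\in(0,1)$ sets $y_k=y_{k-1}$ with probability $\gamma$ and $y_k=z_k$ otherwise, independently over time. A *network* is a finite cascade of links that are independent of each other and of the source. Its output is $y_k=z_{\varphi(k)}$ for a random nondecreasing map $\varphi$.

To a network we attach the transfer function

$$K(\zeta)=\prod_i(1-\alpha_i+\alpha_i\zeta)\prod_j\frac{1-\gamma_j}{1-\gamma_j\zeta}=\sum_{t\ge0}\kappa_t\zeta^t,\tag{2}$$

and we put $\kappa_t=0$ for $t<0$. The zeros of $K$ are negative and its poles are positive. Hence $K$ determines the links up to order. The magnitude $|K|$ on the unit circle determines them up to order and replacements $\alpha_i\to1-\alpha_i$, as is seen from the zeros and poles of $K(\zeta)K(1/\zeta)$.

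For a bounded function $M$ on $\mathbb Z^n$, write

$$(K^{\otimes n}M)(s)=\sum_{t\in\mathbb Z^n}\kappa_{t_1}\cdots\kappa_{t_n}M(s-t).$$

**Remark 1.** The values $\alpha=0$ and $\alpha=1$ are excluded because they give pure time shifts, which a stationary source cannot reveal.

### 2.2 General framework

A *word* is a sequence $W=(B_1,\dots,B_n)$ of Borel sets with $B_i\cap B_{i+1}=\emptyset$ for all $i$. Put $\nu(W)=\prod_i\nu(B_i)$ and

$$M^z_W(s)=P(z_{s_1}\in B_1,\dots,z_{s_n}\in B_n),\qquad s_1<\dots<s_n.$$

We extend $M_W^z$ to an antisymmetric function on $\mathbb Z^n$. In particular, it vanishes when two arguments coincide.

**Lemma 1.** *The functions $M_W^z$ determine the law of $z$. Those with $n\le2$ determine the law of each pair $(z_j,z_k)$.*

*Proof.* Fix a finite Borel partition and times $s_1<\dots<s_n$. It suffices to recover the probability of each sequence of cells $(b_1,\dots,b_n)$. If no two neighbors are equal, this sequence is a word. Otherwise, let $j$ be the first index with $b_j=b_{j+1}$. The required probability equals that of the sequence with position $j+1$ deleted, minus those of the sequences with $b_{j+1}$ replaced by each other cell. The first sequence is shorter. The others have their first repetition later, or have none. Induction on $n$, and downward on $j$, completes the proof. ∎

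**Theorem 2.** *For every network and every word of length $n$,*

$$M_W^y=K^{\otimes n}M_W^z.\tag{3}$$

*Consequently, the output law does not depend on the order of the links.*

*Proof.* It suffices to treat one link. Both sides are antisymmetric, so let $s_1<\dots<s_n$ and $t_i=\varphi(s_i)$. The $t_i$ are nondecreasing. If $t_i=t_{i+1}$, the event defining the word is impossible. Thus $M_W^y(s)=\mathbb E[M_W^z(t)]$.

For a delay link, the variables $s_i-t_i=\beta_{s_i}$ are independent with law $\kappa$, which gives (3).

For a dropout link, $\varphi(s_i)$ is the last successful transmission up to time $s_i$. For fixed $t_1<\dots<t_n$, and with $s_0=-\infty$,

$$P(\varphi(s_i)=t_i\ \forall i)=\prod_i\kappa_{s_i-t_i}\mathbf 1\{s_{i-1}<t_i\le s_i\}.$$

This product equals $\det[\kappa_{s_i-t_j}]$. Indeed, subtracting $\gamma^{s_i-s_{i-1}}$ times row $i-1$ from row $i$, for $i=n,\dots,2$, leaves row $i$ supported on $(s_{i-1},s_i]$. By antisymmetry, the sum of $\det[\kappa_{s_i-t_j}]M_W^z(t)$ over increasing $t$ is $K^{\otimes n}M_W^z(s)$.

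The last assertion follows from (2) and Lemma 1. ∎

We now define the exceptional sources. Let $\eta:\mathbb Z\to\Re$ be bounded and odd, and write $\eta_{ij}=\eta(s_j-s_i)$. With anticommuting variables $e_1,\dots,e_n$, let $H_n[\eta](s)$ be the coefficient of $e_1\cdots e_n$ in

$$\Big(1+\sum_ie_i\Big)\exp\Big(\sum_{i<j}\eta_{ij}e_ie_j\Big).\tag{4}$$

For even $n$ this is the Pfaffian $\mathrm{Pf}[\eta_{ij}]$. For odd $n$ it is the Pfaffian of the same matrix bordered by ones. It is antisymmetric in $s$, and

$$H_1=1,\quad H_2=\eta_{12},\quad H_3=\eta_{12}-\eta_{13}+\eta_{23},\quad H_4=\eta_{12}\eta_{34}-\eta_{13}\eta_{24}+\eta_{14}\eta_{23}.$$

**Definition.** A source is *Pfaffian* if there is a bounded odd $\eta$ such that, for every $n$ and every word of length $n$,

$$M_W^z=\nu(W)H_n[\eta].\tag{5}$$

**Lemma 3.**

*(i) $K^{\otimes n}H_n[\eta]=H_n[\eta^K]$, where $\eta^K(d)=\sum_{t,u}\kappa_t\kappa_u\eta(d+t-u)$ depends on $K$ only through $|K|$.*

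*(ii) If $\eta_{ij}$ is replaced by $1$ for all $i\le l<j$, then $H_n$ becomes $H_l(s_1,\dots,s_l)H_{n-l}(s_{l+1},\dots,s_n)$.*

*(iii) Let $z$ take the values $\pm1$, with all odd moments zero, and put $\rho_{ij}=\mathbb E[z_{s_i}z_{s_j}]$. Then $z$ is Pfaffian if and only if $\mathbb E[z_{s_1}\cdots z_{s_n}]=\mathrm{Pf}[\rho_{ij}]_{i<j}$ for all even $n$ and all $s_1<\dots<s_n$.*

*Proof.* (i) Each term of $H_n$ is a product of factors $\eta_{ij}$ over disjoint pairs, and $\sum_t\kappa_t=1$.

(ii) Put $e'=\sum_{i\le l}e_i$ and $e''=\sum_{i>l}e_i$. The cross terms in the exponent of (4) add up to $e'e''$, and

$$(1+e'+e'')\exp(e'e'')=(1+e')(1+e'').$$

Hence (4) factors. In particular, $H_n=1$ when all $\eta_{ij}$ with $i<j$ equal $1$.

(iii) The case $n=2$ of (5) forces $\eta_{ij}=1-\rho_{ij}$ for $i<j$. The only words to consider are the two alternating patterns. Each has probability

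$$2^{-n}\sum_{|S|\text{ even}}(-1)^{\sum_{i\in S}i}\,\mathbb E\prod_{i\in S}z_{s_i},$$

where $S\subseteq\{1,\dots,n\}$. Next, split the exponential in (4) into $\exp(-\sum\rho_{ij}e_ie_j)\exp(\sum e_ie_j)$. A set $S$ taken from the first factor contributes $(-1)^{|S|/2}\mathrm{Pf}[\rho_{ij}]_S$ and the reordering sign $(-1)^{\sum_{i\in S}i-|S|/2}$. Its complement contributes $1$, by (ii). Therefore

$$H_n=\sum_{|S|\text{ even}}(-1)^{\sum_{i\in S}i}\,\mathrm{Pf}[\rho_{ij}]_S.$$

Comparing the two sums inductively in $n$ proves the claim. ∎

**Remark 2.** By (ii), every i.i.d. source is Pfaffian. By (i), a network maps Pfaffian sources to Pfaffian sources.

**Remark 3.** For any source, a word probability of length two is an odd function of the lag. By (i) and Lemma 1, the law of $(y_j,y_k)$ depends on the network only through $|K|$. Thus pair statistics never separate $\alpha$ from $1-\alpha$.

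## 3 Identifiability for a known source

Let $T_n=\{\zeta\in\mathbb C^n:|\zeta_i|=1,\ \prod_i\zeta_i=1\}$. A convolution operator on $\mathbb Z^n$ with summable kernel $\ell$ has the symbol $\sum_t\ell(t)\zeta^t$. The next lemma is the main step.

**Lemma 4.** *For each $n\ge3$, let $L_n$ be a convolution operator with summable kernel. Suppose that its symbol is real analytic and not identically zero on $T_n$, and that $L_nH_n[\eta]=0$ for every bounded odd $\eta$. If $z$ satisfies (A1) and $L_nM_W^z=0$ for every word of length $n\ge3$, then $z$ is Pfaffian.*

*Proof.* Call a function $D$ on $\mathbb Z^n$ *localized* if it is invariant under a common shift of its arguments and summable modulo that shift. Its Fourier transform is then continuous on $T_n$. The symbol of $L_n$ is nonzero on a dense subset of this connected torus. Hence

$$D\text{ localized and }L_nD=0\quad\Longrightarrow\quad D=0.\tag{6}$$

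The number of shift classes of diameter $\delta$ grows polynomially in $\delta$. By (A1), a bounded shift invariant $D$ is therefore localized if $|D(s)|=O(a(\lceil c\delta\rceil))$ for some $c>0$.

*Step 1: words of length three.* Let $M=M^z_{(B_1,B_2,B_3)}$ and $D=\nabla_1\nabla_2\nabla_3M$, where $\nabla_i$ is the first difference in $s_i$. Suppose that $s$ has large diameter $\delta$. One extreme coordinate $s_i$ is at distance at least $\delta/2$ from both others. At the eight points entering $D(s)$, the function $M$ is within $a(\lfloor\delta/2\rfloor-1)$ of a function that does not depend on $s_i$. So $D$ is localized. Since differences commute with $L_3$, (6) gives $D=0$.

Sum $D$ over the box with opposite corners $s$ and $(t,t,t)$. Corners with two equal arguments contribute zero, so

$$M(s_1,s_2,s_3)=M(t,s_2,s_3)+M(s_1,t,s_3)+M(s_1,s_2,t).$$

Take $s_1<s_2<s_3$ and let $t\to\infty$. With $G(d)=P(z_0\in B_1,z_d\in B_2)\nu(B_3)$, mixing gives

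$$M(s_1,s_2,s_3)=G(s_3-s_2)-G(s_3-s_1)+G(s_2-s_1).$$

Now let $s_1\to-\infty$. The last two terms cancel in the limit, and we obtain

$$\nu(B_1)P(z_0\in B_2,z_d\in B_3)=P(z_0\in B_1,z_d\in B_2)\nu(B_3),\qquad d\ge1.\tag{7}$$

*Step 2: the function $\eta$.* For disjoint sets $B,B'$ of positive measure and $d\ge1$, define

$$\eta_{B,B'}(d)=\frac{P(z_0\in B,z_d\in B')}{\nu(B)\nu(B')},\qquad\eta_B=\eta_{B,B^c}.$$

Equation (7) for the words $(B,B',B)$ and $(B',B,B^c)$ gives $\eta_{B,B'}=\eta_{B',B}=\eta_B$. By symmetry, $\eta_B=\eta_{B'}$.

Now take any $B,B'$ with measures in $(0,1)$ that are not equal almost everywhere, say $\nu(B\setminus B')>0$. Consecutive sets in the chain $B,\ B^c,\ B\setminus B',\ B'$ are disjoint and have positive measure. Again $\eta_B=\eta_{B'}$.

Thus all these functions equal a single $\eta$, which we extend oddly. Equation (5) holds for $n\le2$, and $|\eta(d)-1|=O(a(d))$ as $d\to\infty$.

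*Step 3: induction.* Let $n\ge3$ and assume (5) for shorter words. Put $D=M_W^z-\nu(W)H_n[\eta]$, so that $L_nD=0$. If $s_1<\dots<s_n$ has diameter $\delta$, some gap $g=s_{l+1}-s_l$ is at least $\delta/(n-1)$. Split $W$ into $W',W''$ and $s$ into $s',s''$ at this gap. Mixing and Lemma 3(ii) give

$$M_W^z(s)=M^z_{W'}(s')M^z_{W''}(s'')+O(a(g)),$$

$$H_n(s)=H_l(s')H_{n-l}(s'')+O(a(g)).$$

The leading terms of $D$ cancel by the induction hypothesis. So $D$ is localized, and (6) gives $D=0$. ∎

**Theorem 5.** *Let $z$ satisfy (A1). Two networks with transfer functions $K$ and $K'$ give the same output law if and only if*

*(a) $K=K'$, or*

*(b) $|K|=|K'|$ on the unit circle and $z$ is Pfaffian.*

*In particular, for one delay link, distinct $\alpha,\alpha'\in(0,1)$ give the same output law exactly when $\alpha'=1-\alpha$ and $z$ is Pfaffian.*

*Proof.* Sufficiency follows from Lemma 1, Theorem 2 and Lemma 3(i), and does not use (A1).

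Conversely, let the output laws agree. Choose $B$ with $0<\nu(B)<1$ and put $\psi(d)=M^z_{(B,B^c)}(0,d)$. The increments of $\psi$ are summable, with sum $2\nu(B)\nu(B^c)\ne0$. Their Fourier transform is thus nonzero on an arc around $\zeta=1$. By (3), the two networks multiply this transform by $|K|^2$ and $|K'|^2$. So $|K|=|K'|$ on the arc, and on the whole circle by analyticity.

Suppose $K\ne K'$, and put $L_n=K^{\otimes n}-K'^{\otimes n}$. This operator annihilates every $M_W^z$ by (3), and every $H_n[\eta]$ by Lemma 3(i). Its symbol is $\prod_iK(\zeta_i)-\prod_iK'(\zeta_i)$.

Assume that the symbol vanishes on $T_n$ for some $n\ge3$. The rational function $U=K/K'$ has modulus one on the circle and satisfies $U(1)=1$. Setting $\zeta_4=\dots=\zeta_n=1$ gives

$$U(\zeta_1)U(\zeta_2)U\big((\zeta_1\zeta_2)^{-1}\big)=1.$$

The case $\zeta_2=1$ gives $U(1/\zeta)=1/U(\zeta)$. Hence $U$ is a continuous character of the circle, that is, $U(\zeta)=\zeta^j$. Since $K(0)$ and $K'(0)$ are nonzero, $j=0$. This contradicts $K\ne K'$.

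Lemma 4 therefore applies, and $z$ is Pfaffian. ∎

**Remark 4.** Under (A1), the number of links, the dropout probabilities and the products $\alpha_i(1-\alpha_i)$ are identifiable, up to order, for every known source. A source that fails to separate one pair of distinct transfer functions fails to separate every pair of equal magnitude.

## 4 Identifiability with uncertain plants and quantized sensors

### 4.1 Uncertain plant

We now drop all knowledge of $f$, $\Delta f$, $h$ and the noise laws.

**Theorem 6.** *Let $z$ and $z'$ be stationary sources satisfying (A2), sent through networks with transfer functions $K$ and $K'$. If the outputs have the same law, then $z$ and $z'$ have the same law. If (A1) also holds, then either $K=K'$, or $z$ is i.i.d. and $|K|=|K'|$.*

*Proof.* Let $E_m$ be the event that $y_1,\dots,y_m$ are distinct. By (A2), it coincides almost surely with the event that $\varphi$ is injective on $\{1,\dots,m\}$. So $E_m$ has positive probability and is independent of $z$.

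A delay link is injective on an interval only if its variables $\beta_k$ there have the form $1\cdots10\cdots0$. A dropout link is injective on an interval only if all transmissions after the first one succeed. In both cases, the image is a union of at most two intervals. For a network of $N$ links, the image of $\{1,\dots,m\}$ on $E_m$ is thus a union of at most $2^N$ intervals.

It follows that all but at most $n2^N$ blocks of $n$ consecutive outputs are blocks of consecutive source values. For every bounded measurable $G$,

$$\lim_{m\to\infty}\mathbb E\Big[\frac1{m-n+1}\sum_{k=1}^{m-n+1}G(y_k,\dots,y_{k+n-1})\,\Big|\,E_m\Big]=\mathbb E[G(z_1,\dots,z_n)].$$

The left side depends only on the output law. This proves the first assertion.

By Theorem 5, it remains to show that a Pfaffian source without ties is i.i.d. The law $\nu$ has no atom, because an atom would be revisited by Poincaré recurrence. By (5), the law of $(z_0,z_d)$ agrees with $\eta(d)\,\nu\otimes\nu$ off the diagonal. Neither measure charges the diagonal, so $\eta(d)=1$ for $d\ge1$. Lemma 3(ii) and Lemma 1 now show that $z$ is i.i.d. ∎

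**Remark 5.** Assumption (A2) cannot simply be omitted. Let $z^{(\alpha)}$ be the output of (1). By Theorem 2, $z^{(\alpha')}$ sent through a link with latency $\alpha$ has the same law as $z^{(\alpha)}$ sent through a link with latency $\alpha'$. If the source is unknown and may have ties, any two latency probabilities can be confused.

### 4.2 Quantized Gaussian measurements

A *threshold quantizer* divides the real line into finitely many intervals of positive length, at least two, and gives them distinct labels.

**Theorem 7.** *Let $\xi$ be a scalar stationary Gaussian sequence with mean zero, variance one and correlations $r_d\to0$. Let $q$ be a threshold quantizer. Then $z_k=q(\xi_k)$ is Pfaffian if and only if $\xi$ is white, or $q$ has a single threshold at zero and*

$$r_d=\frac{2\lambda^d}{1+\lambda^{2d}},\qquad d\ge0,\tag{8}$$

*for some $\lambda$ with $0<|\lambda|<1$.*

*Proof.* See Appendix A. ∎

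**Corollary 8.** *Consider a known, stable, finite dimensional linear Gaussian plant in steady state, with a colored scalar output. After any threshold quantizer, the law of the received data determines the links of the network up to order.*

*Proof.* Such a plant satisfies (A1), and $\sum_{d\ge1}r_d\zeta^d$ is rational. For (8), this series equals

$$2\sum_{j\ge0}(-1)^j\frac{\lambda^{2j+1}\zeta}{1-\lambda^{2j+1}\zeta},$$

which has infinitely many poles. The source is therefore not Pfaffian, and Theorem 5 applies. ∎

## 5 Estimation of latency probability

In this section the network is the single link (1), and $m$ measurements are received. Conditioning on $\beta$ shows that the mixing coefficients of $y$ are at most $a(g-1)$ for $g\ge2$.

### 5.1 Known source

The function $\alpha(1-\alpha)$ is flat at $\alpha=1/2$, so one might expect a slower rate there. This does not happen outside the Pfaffian class.

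**Theorem 9.** *Let the law of $z$ be known, satisfy (A1) and not be Pfaffian. There is an estimator such that $\mathbb E[(\hat\alpha_m-\alpha)^2]=O(1/m)$ at every $\alpha\in(0,1)$.*

*Proof.* Let $K_\alpha(\zeta)=1-\alpha+\alpha\zeta$. Each output word probability $p(\alpha)=K_\alpha^{\otimes n}M_W^z(s)$ is a known polynomial. With $\psi$ as in the proof of Theorem 5, these polynomials include

$$p_0(\alpha)=\psi(d)+\alpha(1-\alpha)\big[\psi(d+1)-2\psi(d)+\psi(d-1)\big].$$

Since $\psi$ is bounded, odd and nonzero, we can fix $d\ge1$ for which the bracket is nonzero.

Consider the polynomials $[p(\alpha)-p(1-\alpha)]/(2\alpha-1)$. By Theorem 5, they have no common zero in $(0,1)\setminus\{1/2\}$. Their values at $1/2$ are $p'(1/2)$.

To treat that point, take $L_n=\partial_\alpha K_\alpha^{\otimes n}|_{\alpha=1/2}$. It annihilates $H_n[\eta]$, because $K_\alpha^{\otimes n}H_n[\eta]$ is symmetric about $1/2$. Its symbol is

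$$2\prod_iK_{1/2}(\zeta_i)\sum_i\frac{\zeta_i-1}{\zeta_i+1},$$

which is nonzero when three $\zeta_i$ equal $e^{2\pi\mathrm i/3}$ and the others equal $1$. By Lemma 4, some $p'(1/2)$ is nonzero.

A nonzero polynomial has finitely many zeros, so finitely many of these quotients already have no common zero in $(0,1)$. Collect the corresponding $p$, together with $p_0$, in a vector $\mathbf p$. For $\alpha\in(0,1)$, we have $\mathbf p'(\alpha)\ne0$, and $\mathbf p(b)\ne\mathbf p(\alpha)$ for every other $b\in[0,1]$. By compactness,

$$\|\mathbf p(b)-\mathbf p(\alpha)\|\ge c_\alpha|b-\alpha|,\qquad b\in[0,1],$$

with $c_\alpha>0$.

Let $\hat{\mathbf p}$ be the vector of empirical frequencies, and let $\hat\alpha_m$ minimize $\|\mathbf p(b)-\hat{\mathbf p}\|$ over $[0,1]$. Then $c_\alpha|\hat\alpha_m-\alpha|\le2\|\hat{\mathbf p}-\mathbf p(\alpha)\|$. The right side has second moment $O(1/m)$ by mixing. ∎

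### 5.2 Uncertain plant

It is noted in [1] that a packet used twice makes the received noise nonwhite, and the likelihood there neglects this effect. Under (A2), these repetitions are informative. Almost surely,

$$J_k:=\mathbf 1\{y_k=y_{k+1}\}=(1-\beta_k)\beta_{k+1},$$

and $J_k=1$ implies $y_k=y_{k+1}=z_k$. A repeated packet thus reveals its own sampling time.

For a real function $g$ and a lag $d\ge1$, put $c_d=\mathbb E[g(z_0,z_d)]$ and

$$\begin{aligned}S_+&=\mathbb E[g(y_{k+1},y_{k+1+d})\mid J_k=1],\\S_-&=\mathbb E[g(y_{k-d},y_k)\mid J_k=1],\\S_0&=\mathbb E[g(y_k,y_{k+d+1})\mid J_k=J_{k+d+1}=1].\end{aligned}\tag{9}$$

**Algorithm 1** (Estimation of latency probability without a plant model).

1. Fix a finite list of pairs $(g,d)$.
2. Mark all $k$ with $y_k=y_{k+1}$.
3. For each pair, compute the sample averages $\hat S_+,\hat S_-,\hat S_0$ corresponding to (9).
4. Select a pair maximizing $|\hat S_++\hat S_--2\hat S_0|$, and return

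$$\hat\alpha_m=\frac{\hat S_+-\hat S_0}{\hat S_++\hat S_--2\hat S_0}.$$

Return $1/2$ if an average or the ratio is undefined.

**Theorem 10.** *Let $z$ satisfy (A1) and (A2). Suppose that, for each listed pair, $g(z_0,z_d)$ and $g(z_0,z_{d+1})$ have a finite moment of order greater than two. Suppose also that $c_d\ne c_{d+1}$ for at least one pair. Then $\hat\alpha_m-\alpha=O_P(m^{-1/2})$ at every $\alpha\in(0,1)$.*

*For a stable linear Gaussian plant of order at most $n_x$, with colored output and nondegenerate measurement noise, it suffices to list the coordinate products $g(u,v)=u_iv_j$ and the lags $1\le d\le n_x$.*

*Proof.* Given $J_k=1$, the variables $\beta_{k-d}$ and $\beta_{k+1+d}$ retain their Bernoulli law. Therefore

$$S_+=\alpha c_d+(1-\alpha)c_{d+1},\qquad S_-=(1-\alpha)c_d+\alpha c_{d+1},\qquad S_0=c_{d+1}.$$

Hence $S_++S_--2S_0=c_d-c_{d+1}$ and $S_+-S_0=\alpha(c_d-c_{d+1})$.

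Each estimate in step 3 is a ratio of sample means whose denominator has expectation $\alpha(1-\alpha)$ or its square. The covariance inequality of Davydov [18], together with (A1), gives variance $O(1/m)$ for every sample mean. With probability tending to one, step 4 selects a pair with $c_d\ne c_{d+1}$. The rate follows.

For a linear plant, let $\bar A=A+\Delta A$ be the true transition matrix, $C$ the output matrix and $\Pi$ the stationary state covariance. For $d\ge1$, the difference between the output covariances at lags $d$ and $d+1$ is $C\bar A^d(I-\bar A)\Pi C^\top$. If it vanishes for $1\le d\le n_x$, it vanishes for all $d\ge1$ by the Cayley–Hamilton theorem. The covariances at positive lags are then constant and tend to zero, so the output is white. ∎

## 6 Examples

The following calculations are exact.

### 6.1 Problem 1

The first plant in [1] is

$$x_k=\begin{bmatrix}0&-0.5\\1&1+\delta\end{bmatrix}x_{k-1}+\begin{bmatrix}-6\\1\end{bmatrix}w_{k-1},\qquad z_k=[-10\ \ 1]x_k+v_k,$$

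where $\delta$ is unknown and $w_k$ has unit variance. It is stable for $-2.5<\delta<0.5$. The transfer function from $w$ to $z$ is

$$\frac{61\zeta-61-60\delta}{\zeta^2-(1+\delta)\zeta+0.5}.$$

The squared magnitudes of its numerator and denominator are trigonometric polynomials of degree at most one and exactly two, respectively. So the output is colored for every such $\delta$. In steady state, Algorithm 1 with $g(u,v)=uv$ and $d\in\{1,2\}$ converges at rate $m^{-1/2}$ without using $\delta$ or any other plant parameter. For $\delta=0$ and $d=1$, we have $c_1=-c_2=1488.4$, and hence $S_+=-S_-=1488.4\,(2\alpha-1)$.

### 6.2 Problem 2

Let $z$ be a stationary two state Markov chain with second eigenvalue $\lambda\in(-1,1)$. Its word probabilities are

$$M_W^z(s)=\nu(W)\prod_{i<n}\big(1-\lambda^{s_{i+1}-s_i}\big).$$

For $0<\lambda<1$, the chain is an i.i.d. source sent through a dropout link, so it is Pfaffian by Remark 2, with $\eta(d)=1-\lambda^d$ for $d\geq1$. Equation (5) is polynomial in $\lambda$ and therefore holds for all $\lambda$. Thus, however strongly the chain is correlated, no amount of data separates $\alpha=0.1$ from $\alpha=0.9$.

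### 6.3 Problem 3

Consider the linear plant

$$\xi_k=w_k+\vartheta w_{k-1}+v_k,\qquad\vartheta\ne0.$$

The $w_k$ are i.i.d. with mean zero, variance $\sigma^2>0$ and $|w_k|\le1$. The $v_k$ are i.i.d., independent of $w$, and uniform on $[-b,b]$ with $b\ge1+|\vartheta|$. If $\xi_k$ is transmitted, Theorem 10 applies with $g(u,v)=uv$ and $d=1$.

Now transmit $z_k=\mathrm{sgn}\,\xi_k$ instead. Given $w$, the $z_k$ are independent with means $(w_k+\vartheta w_{k-1})/b$. The product of $n$ consecutive signs has mean $(\vartheta\sigma^2/b^2)^{n/2}$ for even $n$ and mean zero for odd $n$. Products over nonadjacent blocks are independent. These moments are exactly the Pfaffians of the pair moments, which vanish beyond lag one. By Lemma 3(iii), $z$ is Pfaffian. The comparator has removed all information that separates $\alpha$ from $1-\alpha$, although its output is still colored.

## 7 Conclusion

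For stationary and rapidly mixing sources of known law, the received data determine a cascade of delay and dropout links up to order, except that Pfaffian sources also hide the replacements $\alpha_i\to1-\alpha_i$. For sources without ties, a modeling error cannot be mistaken for latency, and the exceptional sources are the i.i.d. ones. For one link and a colored linear Gaussian output, a closed form estimator can supply the latency probability to the filter of [1] without relying on the nominal dynamics.

The results do not cover nonstationary plants, such as the turning target in [1], or slowly mixing sources in Theorem 5. Joint identification of the latency and an unknown plant from quantized data also remains open.

## Appendix A. Proof of Theorem 7

*Sufficiency.* The white case is covered by Remark 2. Matsumoto and Shirai [16, Theorem 2.6] prove the following. For the centered Gaussian process $X$ on $(-1,1)$ with covariance $(1-tt')^{-1}$, and for $t_1<\dots<t_{2n}$,

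$$\mathbb E\prod_i\mathrm{sgn}X(t_i)=\mathrm{Pf}\big[\mathbb E[\mathrm{sgn}X(t_i)\,\mathrm{sgn}X(t_j)]\big]_{i<j}.$$

At $t_k=\tanh(k\log(1/\lambda))$, with $0<\lambda<1$, its correlations are (8). Multiplying the sampled sequence by $(-1)^k$ covers negative $\lambda$, since both sides of the identity acquire the same sign. Lemma 3(iii) applies.

*Necessity.* Let $z$ be Pfaffian and $\xi$ colored. Since $r_d\to0$, we have $|r_d|<1$ for $d\ge1$. Below, subscripts $1,2,\dots$ refer to increasing time instants. We use two standard facts about a bounded function $G$ of a nonsingular Gaussian vector. Its expectation is real analytic in the correlations $r_{ij}$, and

$$\partial_{r_{ij}}\mathbb E[G]=\mathbb E[\partial_i\partial_jG],\tag{A.1}$$

with derivatives in the sense of distributions [19].

**Three or more cells.** Choose $d\geq1$ with $r_d\ne0$. Let $B_1,B_2$ be the two lowest cells and $B_3$ the highest. The probability $P(\xi_d\in B_3\mid\xi_0=x)$ is strictly monotone in $x$, so its averages over $B_1$ and $B_2$ differ. By (5), both equal $\eta(d)P(\xi_0\in B_3)$, a contradiction.

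Hence there is a single threshold $\theta$. Put $p=P(\xi_0>\theta)$ and $I_k=\mathbf 1\{\xi_k>\theta\}-p$. Expanding (5) for the pattern (high, low, high) gives

$$\mathbb E[I_1I_2I_3]=(1-2p)\,\mathbb E[I_1I_3].\tag{A.2}$$

When $\theta=0$, put $\sigma_k=\mathrm{sgn}\,\xi_k$ and $\rho_{ij}=(2/\pi)\arcsin r_{ij}$. Lemma 3(iii) gives

$$\Psi:=\mathbb E[\sigma_1\sigma_2\sigma_3\sigma_4]-(\rho_{12}\rho_{34}-\rho_{13}\rho_{24}+\rho_{14}\rho_{23})=0.\tag{A.3}$$

**Finitely many nonzero correlations.** Let $l$ be the last lag with $r:=r_l\ne0$, and use instants spaced $l$ apart. Their correlation matrix is tridiagonal. Since the subsampled spectrum $1+2r\cos\omega$ is nonnegative, $|r|\le1/2$. All matrices used in this step are positive definite.

If $\theta=0$, vary $r_{23}=t$ from $0$ to $r$. At $t=0$, the fourth moment equals $\rho_{12}\rho_{34}$. By (A.1), its derivative is a positive multiple of $\mathbb E[\sigma_1\sigma_4\mid\xi_2=\xi_3=0]$. The conditional covariance of $\xi_1$ and $\xi_4$ is $r^2t/(1-t^2)$, so the derivative has the sign of $t$. Thus $\Psi>0$ at $t=r$, contradicting (A.3).

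If $\theta\ne0$, vary $r_{12}=t$ from $0$ to $r$, keeping $r_{23}=r$ and $r_{13}=0$. The third moment starts at zero. Its derivative is a positive multiple of

$$P(\xi_3>\theta\mid\xi_1=\xi_2=\theta)-p=P(\xi_0>\chi\theta)-P(\xi_0>\theta),$$

where

$$\chi=\frac{1-r/(1+t)}{\sqrt{1-r^2/(1-t^2)}}>0.$$

The quantity $\chi^2-1$ has the sign of $-\frac{2r}{1+t}\big(1-\frac r{1-t^2}\big)$, which is the sign of $-r$. So the derivative has a constant nonzero sign, and $\mathbb E[I_1I_2I_3]\ne0$ at $t=r$. This contradicts (A.2), because $\mathbb E[I_1I_3]=0$.

From now on, infinitely many correlations are nonzero.

**Threshold $\theta=0$.** Fix $d\ge1$ and write $r_{23}=r_d=2x_d/(1+x_d^2)$ with $|x_d|<1$. Expand $\Psi$ in $u=(r_{12},r_{13})$, $v=(r_{24},r_{34})$ and $w=r_{14}$.

The function $\Psi$ vanishes when $u=v=0$. It changes sign under $(u,w)\to-(u,w)$ and under $(v,w)\to-(v,w)$. As $(u,v,w)\to0$, it is therefore a bilinear form in $u$ and $v$, up to $o(|u|^2+|v|^2)$. By (A.1), the bilinear part of the fourth moment is

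$$\frac4{\pi^2\sqrt{1-r_d^2}}\big[r_{12}r_{34}+r_{13}r_{24}-r_d(r_{12}r_{24}+r_{13}r_{34})\big].$$

Subtracting $(4/\pi^2)(r_{12}r_{34}-r_{13}r_{24})$ yields

$$\Psi=\frac{8\,(r_{13}-x_dr_{12})(r_{24}-x_dr_{34})}{\pi^2(1-x_d^2)}+o(|u|^2+|v|^2).$$

Apply (A.3) at the instants $-l,0,d,d+l$ and let $l\to\infty$. We get

$$(r_{l+d}-x_dr_l)^2=o(r_l^2+r_{l+d}^2),\qquad\text{so that}\qquad r_{l+d}=(x_d+o(1))\,r_l.$$

For $d=1$, this shows that a zero correlation at a large lag would be followed only by zeros. So $r_l\ne0$ for all large $l$, and

$$x_d=\lim_{l\to\infty}r_{l+d}/r_l=x_1^d.$$

This is (8) with $\lambda=x_1$, which is nonzero because $\xi$ is colored.

**Threshold $\theta\ne0$.** Let $\phi$ be the standard normal density, $\tau=\theta^2$ and $\Lambda=(1-2p)/(\theta\phi(\theta))$. The series $\int_0^\theta\phi=\phi(\theta)(\theta+\theta^3/3+\theta^5/15+\cdots)$ shows that

$$\epsilon:=\Lambda-2>2\tau/3.\tag{A.4}$$

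Put $b_0=0$ and $b_k=\mathrm{He}_{k-1}(\theta)$ for $k\geq1$, where $\mathrm{He}$ denotes the Hermite polynomials. Thus $b_1,\dots,b_4$ are $1,\ \theta,\ \tau-1,\ \theta(\tau-3)$. With $u=r_{12}$, $v=r_{23}$ and $w=r_{13}$ near zero, (A.1) turns (A.2) into

$$\Lambda\sum_{k\ge1}b_k^2\frac{w^k}{k!}=\frac1\theta\sum_{i,j,k\ge0}b_{i+j}b_{i+k}b_{j+k}\frac{u^iv^jw^k}{i!\,j!\,k!}.$$

By the implicit function theorem, this has a unique local solution $w=\Omega(u,v)$. The solution is analytic, symmetric and divisible by $uv$. Modulo $u^3$ and $v^3$, the equation reads

$$\Lambda\Big(w+\frac\tau2w^2\Big)=uv\Big[1+\frac{\tau-1}2(u+v)+\frac{\tau(\tau-3)}4uv\Big]+w(u+v+\tau uv).$$

To the same order, $\Omega=\Lambda^{-1}uv\,[1+\omega_1(u+v)+\omega_2uv]$, where

$$\omega_1=\frac{\tau-1}2+\frac1\Lambda,\qquad\omega_2=\frac{\tau(\tau-3)}4+\frac{2\omega_1}\Lambda+\frac\tau{2\Lambda}.$$

By (A.2), $r_{l+l'}=\Omega(r_l,r_{l'})$ for all large $l,l'$. Consequently

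$$\Omega(\Omega(u,v),v')=\Omega(u,\Omega(v,v'))$$

whenever $u,v,v'$ are correlations at large lags. Their nonzero values accumulate at zero, so this identity holds near the origin by analyticity. Comparing the coefficients of $u^2v^2v'$ gives $\omega_2+\omega_1/\Lambda=\omega_1^2$, which simplifies to

$$(1+\tau)\Lambda^2-(4\tau-2)\Lambda-8=0.$$

The left side equals $6\epsilon-4\tau+(1+\tau)\epsilon^2$, which is positive by (A.4). This contradiction excludes $\theta\ne0$ and completes the proof. ∎

## References

[1] R. K. Tiwari and S. Bhaumik. Risk sensitive filtering with randomly delayed measurements. arXiv:2304.01727, 2023.

[2] A. Ray, L. W. Liou and J. H. Shen. State estimation using randomly delayed measurements. *J. Dyn. Syst. Meas. Control*, 115, 1993.

[3] Y. Zhang, Y. Huang, N. Li and L. Zhao. Particle filter with one-step randomly delayed measurements and unknown latency probability. *Int. J. Syst. Sci.*, 47, 2016.

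[4] X. Wang, Y. Liang, Q. Pan and Y. Wang. Measurement random latency probability identification. *IEEE Trans. Autom. Control*, 61, 2016.

[5] R. K. Tiwari, S. Bhaumik and P. Date. Particle filter for randomly delayed measurements with unknown latency probability. arXiv:1803.07788, 2018.

[6] A. Benveniste, M. Goursat and G. Ruget. Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications. *IEEE Trans. Autom. Control*, 25, 1980.

[7] K. S. Lii and M. Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes. *Ann. Statist.*, 10, 1982.

[8] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 9, 1959.

[9] J. Warren. Dyson's Brownian motions, intertwining and interlacing. *Electron. J. Probab.*, 12, 2007.

[10] P. Śniady and Á. Urbán. A ghost particle approach to determinant formulas for coalescing particle systems. arXiv:2602.10782, 2026.

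[11] R. Tribe and O. Zaboronski. Pfaffian formulae for one dimensional coalescing and annihilating systems. *Electron. J. Probab.*, 16, 2011.

[12] B. Garrod, M. Poplavskyi, R. Tribe and O. Zaboronski. Examples of interacting particle systems on $\mathbb Z$ as Pfaffian point processes: annihilating and coalescing random walks. *Ann. Henri Poincaré*, 19, 2018.

[13] P. Śniady. Pfaffian structure of basin walls for coalescing particles. arXiv:2602.22885, 2026.

[14] R. Tribe and O. Zaboronski. Entrance laws for coalescing and annihilating Brownian motions. arXiv:2602.16509, 2026.

[15] O. E. Lanford and D. W. Robinson. Approach to equilibrium of free quantum systems. *Commun. Math. Phys.*, 24, 1972.

[16] S. Matsumoto and T. Shirai. Correlation functions for zeros of a Gaussian power series and Pfaffians. *Electron. J. Probab.*, 18, 2013. arXiv:1212.6108.

[17] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.*, 2, 2005.

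[18] Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.*, 13, 1968.

[19] R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inf. Theory*, 4, 1958.
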